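\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{xspace,enumitem,lmodern}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\maml}{\textsc{maml}\xspace}
\newcommand{\bmm}{\textsc{bi-maml}\xspace}
\newcommand{\msm}{\textsc{ms-maml}\xspace}
\newcommand{\ode}{\textsc{ode}\xspace}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\wjt}{w_{\mathrm{jt}}}
\newcommand{\bk}{\bar\kappa}
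\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Meta Learning in the Long Adaptation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what Model-Agnostic Meta-Learning (\maml) learns from smooth, strongly convex, non-quadratic tasks when the number $K$ of inner steps grows and the inner step size $\alpha$ stays fixed. Pool the eigenvalues of the task Hessians at the task minimizers and sort them as $\lambda_1\le\lambda_2\le\cdots$. In dimension $d$, fine-tuning from the joint-training solution generically converges with factor $1-\alpha\lambda_1$ per step, and no initialization does better than $1-\alpha\lambda_{d+1}$. We prove that \maml attains the latter factor, by cancelling the $d$ slowest modes of the whole pool. This holds when the nonlinearity of the tasks is small compared with the diversity of their slow directions, and the dependence on diversity is sharp. Under a stronger condition of the same kind, which involves neither $K$ nor $\alpha$, the \maml loss has a unique critical point in a fixed ball and the biphasic \maml \ode converges to it linearly. Gradient descent on this loss can need exponentially many iterations in $K$. We give an algorithm whose error bound halves at every iteration, for every $K$. Without diversity, improving on the joint-training rate can take exponentially many queries in $d$.
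\end{abstract}

\section{Introduction}\label{sec:intro}

Meta learning uses a collection of tasks to make each of them, and others like them, faster to learn. In model-agnostic meta-learning (\maml) \citep{finn2017}, the only thing that is learned is the starting point of gradient descent. This raises a basic question: how much faster can a starting point make gradient descent, and does \maml find the best one? A common explanation is that the learned point is close to the solutions of all tasks \citep{khodak2019,xu2021}. On strongly convex tasks, proximity improves only the constant in front of the linear rate. We show that \maml improves the rate itself, and we compute by how much.

Consider a pool of $M\ge2$ tasks with losses $f_i:\Rd\to\RR$, where task $i$ is drawn with probability $p_i>0$. Let $U_i(w)=w-\alpha\nabla f_i(w)$ be one step of adaptation. With $K$ inner steps, \maml minimizes
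\begin{equation}\label{eq:maml}
F_K(w)=\EE_{i\sim p}F_{i,K}(w),\qquad F_{i,K}(w)=f_i\big(U_i^K(w)\big).
\end{equation}
We write $\calE_K(w)=F_K(w)-\EE_{i\sim p}\min f_i$ for the excess loss. The usual baseline is joint training, which returns the minimizer $\wjt$ of $f=\EE_{i\sim p}f_i$.

Our starting point is the work of \citet{xu2021}. They observed that $F_1$ can be non-convex for strongly convex tasks. They proved that for small $\alpha$ it nevertheless has a unique critical point, which its gradient flow, the \maml \ode, approaches linearly. They also proposed a biphasic method, \bmm, that runs joint training first. Other one-step results include convexity under a bound on the gradients \citep{finn2019}, convergence to stationary points \citep{fallah2020}, and benign landscapes for sufficiently similar tasks \citep{molybog2020}. \citet{ji2022} obtained stationarity guarantees for $K$ steps with $\alpha$ of order $1/(KL)$, where $L$ is the smoothness constant. When $\alpha KL$ is small, however, adaptation lowers the excess loss of a convex task by at most a constant factor. Such analyses do not reach the regime in which the inner loop comes close to solving the tasks.

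Long inner loops are of practical interest \citep{rajeswaran2019,deleu2022}, and more is known for special losses. For quadratic tasks, \citet{charles2021} identified $F_K$ with an explicit quadratic surrogate for every $K$. \citet{collins2020} showed that \maml favors hard tasks in linear regression and in a two-layer model. These two papers are the closest in spirit to our description of the limit. \citet{wang2022} proved global convergence for wide networks, and \citep{mishchenko2023,chayti2026} study objectives in which a proximal problem replaces the inner loop. We know of no earlier result that identifies the optimal rate of adaptation for general strongly convex tasks, or that controls the landscape of \eqref{eq:maml} for such tasks uniformly in $K$ at a fixed step size.

This paper makes the following contributions.
\begin{itemize}
\item We show that as $K\to\infty$, \maml optimizes the linear rate of the slowest task. Generically, joint training has factor $1-\alpha\lambda_1$ and no point has a factor below $1-\alpha\lambda_{d+1}$, where the $\lambda_j$ are the pooled Hessian eigenvalues (Theorem~\ref{thm:variational}).
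\item We prove that \maml attains $1-\alpha\lambda_{d+1}$ when the slow directions of the tasks are diverse enough, and we identify the limit of its minimizers (Theorem~\ref{thm:fast}). Two constructions show that diversity is needed, in the amount that we assume (Section~\ref{sec:examples}).
\item We prove uniqueness of the critical point in a fixed ball, and linear convergence of the \bmm \ode, under conditions that do not depend on $K$ (Theorem~\ref{thm:landscape}). A companion result covers infinite task populations (Theorem~\ref{thm:population}).
\item We give an algorithm that finds this critical point to accuracy $\varepsilon$ in $O(\log\frac1\varepsilon)$ iterations, uniformly in $K$. Each iteration makes the same oracle calls as one meta-gradient (Theorem~\ref{thm:algorithm}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We first introduce the spectral quantities in which the results are stated, and then the classical tools behind the proofs.

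\paragraph{Modes of a task pool.}
Let $w_i^*$ be the minimizer of $f_i$, and fix an orthonormal eigenbasis of $H_i=\nabla^2f_i(w_i^*)$. This gives $Md$ eigenpairs $(\lambda_j,v_j)$, which we call modes. Number them so that $\lambda_1\le\dots\le\lambda_{Md}$, breaking ties in any way, and let $i(j)$ be the task of mode $j$. Put
\[
q_j=1-\alpha\lambda_j,\qquad s=\lambda_{\min}\Big(\sum_{j=1}^dp_{i(j)}\,v_jv_j^\top\Big)^{1/2}\in[0,1].
\]
Near $w_{i(j)}^*$, one inner step multiplies mode $j$ by about $q_j$. We call $s$ the \emph{diversity} of the pool. It is positive exactly when the $d$ slowest directions are linearly independent, which is the case for almost every choice of orientations of the Hessians.

\paragraph{Dichotomies and logarithmic convexity.}
A linear recursion can be solved stably by propagating its fast components forward and its slow components backward. This is the Lyapunov--Perron method for constructing stable manifolds. It tolerates summable perturbations even without a spectral gap \citep{levinson1948,coppel1978}. We combine it with the principle that solutions of nearly self-adjoint evolution equations have nearly log-convex norms \citep{agmon1967}. Appendix~\ref{app:linear} proves the versions that we need. For quadratic tasks, minimizing $F_K$ is a least squares problem with widely separated weights, and the boundedness of such solutions is classical \citep{stewart1989}. The speedup from removing slow modes is known in numerical linear algebra as deflation \citep{nicolaides1987}.

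\section{Main Results}\label{sec:main}

A small example shows what to expect. Take two equally likely quadratic tasks in the plane, with Hessians $\diag(\mu,L)$ and $\diag(L,\mu)$, where $\mu\ll L$, and with minimizers $(a_1,a_2)$ and $(b_1,b_2)$. Joint training fits the steep direction of each task and returns approximately $(b_1,a_2)$. The remaining errors lie in the flat directions and shrink by $1-\alpha\mu$ per step. The minimizer of $F_K$ tends to the opposite corner $(a_1,b_2)$ of the rectangle. From there both errors shrink by $1-\alpha L$ per step.

For non-quadratic tasks, the points from which a task converges fast form a curved manifold. The loss $F_K$ then has curved valleys that are exponentially narrow in $K$. For any fixed amount of nonlinearity, the deviation of $F_K$ from its quadratic model can eventually exceed the smallest curvature of that model by an exponential factor. A direct perturbation argument therefore does not give a result for all $K$.

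\subsection{Biphasic and Multiple-Shooting MAML Algorithms}

The \maml \ode with $K$ inner steps is
\begin{equation}\label{eq:ode}
\dot w=-\nabla F_K(w).
\end{equation}
The \bmm \ode of \citep{xu2021} follows $\dot w=-\nabla f(w)$ until $\norm{\nabla f(w)}\le\varepsilon_0$, and follows \eqref{eq:ode} from then on. Its first phase was introduced to save Hessian evaluations. Here it also serves to place the trajectory in the right basin.

Discretizing \eqref{eq:ode} can be very expensive for large $K$ (Section~\ref{sec:examples}). Algorithm~\ref{alg:ms} avoids this by treating the inner iterates $u_{i,k}$ and the backpropagated vectors $y_{i,k}$ as unknowns. This is the multiple shooting idea from optimal control \citep{bock1984}, used here with a frozen Jacobian.

\begin{algorithm}[ht]
\caption{Multiple-shooting \maml (\msm)}\label{alg:ms}
\begin{algorithmic}[1]
\Require Losses $f_i$, step size $\alpha$, number of inner steps $K$, bound $\sigma$ from Assumption~\ref{as:var}.
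\State By gradient descent on each task, find $a_i$ with $\norm{\nabla f_i(a_i)}\le(1-\alpha L)^K\sigma$.
\State Set $G_i=\nabla^2f_i(a_i)$, and set $u_{i,k}=a_i$ and $y_{i,k}=0$ for $0\le k\le K$.
\For{$n=1,2,\dots$}
\State Solve the following linear equations for $(w,u^+,y^+)$, where $0\le k<K$:
\Statex $\qquad\begin{aligned}
u^+_{i,0}&=w,\qquad\qquad \EE_{i\sim p}\,y^+_{i,0}=0,\\
u^+_{i,k+1}&=u^+_{i,k}-\alpha\big[\nabla f_i(u_{i,k})+G_i(u^+_{i,k}-u_{i,k})\big],\\
y^+_{i,K}&=\nabla f_i(u_{i,K})+G_i(u^+_{i,K}-u_{i,K}),\\
y^+_{i,k}&=y^+_{i,k+1}-\alpha\big[\nabla^2f_i(u_{i,k})y_{i,k+1}+G_i(y^+_{i,k+1}-y_{i,k+1})\big].
\end{aligned}$
\State Set $(u,y)\gets(u^+,y^+)$ and $w^{(n)}\gets w$.
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration uses $K+1$ gradients and $K$ Hessian-vector products per task, and all of them can be evaluated in parallel. The vectors $u^+$ and $y^+$ are affine in $w$. So the linear equations reduce to a $d\times d$ system whose matrix $\EE_{i\sim p}[G_i(I-\alpha G_i)^{2K}]$ is positive definite and is the same in every iteration.

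\subsection{Assumptions, Results, and Techniques}

\begin{assumption}\label{as:reg}
Every $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f_i$ is $\kappa$-Lipschitz, where $\mu,\kappa>0$. The inner step size satisfies $0<\alpha\le\frac1{2L}$.
\end{assumption}

\begin{assumption}\label{as:var}
At the joint-training solution, $\EE_{i\sim p}\norm{\nabla f_i(\wjt)}^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

These are the assumptions on the tasks in \citep{xu2021}, except that the variance is bounded at one point and not on all of $\Rd$. The global bound would exclude even quadratic tasks with different Hessians. Let $B(R)$ be the closed ball of radius $R$ around $\wjt$, and put
\[
\bk=\frac{\kappa}{\sqrt{\min_ip_i}},\qquad h=\frac{\bk\sigma}{\mu^2},\qquad
R_0=\frac{s\mu}{16\bk},\qquad R_1=\frac{s^3\mu^2}{10^5\,\bk L}.
\]
The dimensionless number $h$ measures how much a Hessian can change, relative to $\mu$, between the task minimizers. None of these quantities depends on $K$ or $\alpha$. We have not optimized numerical constants.

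Our first result needs no condition on $h$ or $s$. Define the \emph{adaptation factor} of $w$ by
\[
\rho(w)=\lim_{K\to\infty}\calE_K(w)^{1/(2K)}.
\]
It is the linear convergence factor of gradient descent from $w$ on the slowest task.

\begin{theorem}[Variational principle, proof in Appendix~\ref{app:variational}]\label{thm:variational}
Suppose Assumption~\ref{as:reg} holds.
\begin{enumerate}[label=(\roman*)]
\item The limit $\rho(w)$ exists for every $w$. It is one of the $q_j$, unless $w$ minimizes every task.
\item For every nonempty compact $W\subset\Rd$ we have $\lim_{K\to\infty}(\min_W\calE_K)^{1/(2K)}=\min_W\rho$. Every limit point, as $K\to\infty$, of minimizers of $F_K$ on $W$ minimizes $\rho$ on $W$.
\item Replace each $f_i$ by a translate $f_i(\cdot-b_i)$, which does not change the modes. For Lebesgue-almost every $(b_1,\dots,b_M)$, we have $\rho(\wjt)=q_1$, and $\rho(w)\ge q_{d+1}$ for all $w\in\Rd$.
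\end{enumerate}
\end{theorem}

Part (i) is a theorem of Perron type \citep{pituk2002}, which we include for completeness. Part (iii) says that $d$ free parameters generically remove at most $d$ modes. The next theorem says that \maml removes that many.

\begin{theorem}[Optimal rate of adaptation, proof in Appendix~\ref{app:fast}]\label{thm:fast}
Suppose Assumptions~\ref{as:reg} and~\ref{as:var} hold and $h\le s^2/80$. Then there is a point $w_\infty\in B(\frac{5\sigma}{s\mu})\subseteq B(R_0)$ such that, for every $K\ge1$ and every minimizer $\widehat w_K$ of $F_K$ on $B(R_0)$,
\begin{align}
\calE_K(\widehat w_K)\le\calE_K(w_\infty)&\le\frac{8L\sigma^2}{s^2\mu^2}\,(1-\alpha\lambda_{d+1})^{2K},\label{eq:value}\\
\norm{\widehat w_K-w_\infty}&\le\frac{32\sigma}{s^2\mu}\sqrt{\frac L\mu}\,\Big(\frac{1-\alpha\lambda_{d+1}}{1-\alpha\lambda_d}\Big)^K.\label{eq:limit}
\end{align}
If $\lambda_d<\lambda_{d+1}$, then $\widehat w_K\to w_\infty$, and $w_\infty$ is the only point of $B(R_0)$ with $\rho(w)<q_d$.
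\end{theorem}

Geometrically, when $\lambda_d<\lambda_{d+1}$, the point $w_\infty$ is the intersection in $B(R_0)$ of one strong stable manifold from each task. The codimension of the manifold of task $i$ is the number of modes it has among the $d$ slowest. By Theorem~\ref{thm:variational}(iii), the exponent in \eqref{eq:value} is generically optimal among all points of $\Rd$.

We next show that $\widehat w_K$ can be found by training. No spectral gap is needed for this.

\begin{theorem}[Unique critical point and convergence, proof in Appendix~\ref{app:landscape}]\label{thm:landscape}
Suppose Assumptions~\ref{as:reg} and~\ref{as:var} hold and
\begin{equation}\label{eq:cond}
h\le10^{-8}\,s^5(\mu/L)^{3/2}.
\end{equation}
Let $K\ge1$ be arbitrary and put $m_K=\mu s^2q_d^{2K}/64$.
\begin{enumerate}[label=(\roman*)]
\item $F_K$ has exactly one critical point in $B(R_1)$. It is the unique minimizer $\widehat w_K$ of $F_K$ on $B(R_0)$. For all $w\in B(R_1)$,
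\[
\frac{m_K}2\norm{w-\widehat w_K}^2\le F_K(w)-F_K(\widehat w_K)\le\frac1{m_K}\norm{\nabla F_K(w)}^2.
\]
\item Suppose that \eqref{eq:cond} holds with $dh$ in place of $h$. Then every solution of \eqref{eq:ode} that starts in $B(\frac{R_1}{8d})$ stays in $B(\frac{R_1}d)$ and satisfies
\[
F_K(w(t))-F_K(\widehat w_K)\le e^{-m_Kt}\big(F_K(w(0))-F_K(\widehat w_K)\big).
\]
In particular, the \bmm \ode with $\varepsilon_0=\frac{\mu R_1}{8d}$ converges linearly to $\widehat w_K$ from every initial point in $\Rd$.
\end{enumerate}
\end{theorem}

The factor $q_d^{2K}$ in the rate of the \ode cannot be avoided (Section~\ref{sec:examples}). It does not appear for \msm.

\begin{theorem}[Iteration complexity, proof in Appendix~\ref{app:algorithm}]\label{thm:algorithm}
Suppose Assumptions~\ref{as:reg} and~\ref{as:var} and condition \eqref{eq:cond} hold. For every $K\ge1$ and $n\ge1$, Algorithm~\ref{alg:ms} in exact arithmetic satisfies
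\[
\norm{w^{(n)}-\widehat w_K}\le\frac{48\sigma}{s^2\mu}\sqrt{\frac L\mu}\;2^{-n}.
\]
\end{theorem}

The maps $U_i$ are nonexpansive and $q_{d+1}^K\ge e^{-2\alpha LK}$. So $O(\alpha LK+\log\frac{2L}{s\mu})$ iterations give an initialization that satisfies the bound \eqref{eq:value} up to a constant factor.

The conditions above become more restrictive as the pool grows. For large or infinite populations another kind of diversity is natural: tasks that are equally slow should be slow in different directions.

\begin{theorem}[Task populations, proof in Appendix~\ref{app:landscape}]\label{thm:population}
Let $p$ be any distribution on tasks that satisfy Assumption~\ref{as:reg} and $\norm{w_i^*-\wjt}\le r$. Let $\ell_i$ be the smallest eigenvalue of $H_i$ and let $z_i$ be a corresponding unit eigenvector, chosen measurably. Suppose that for some $\nu>0$,
\[
\EE[z_iz_i^\top\mid\ell_i]\succeq\nu^2I\quad\text{almost surely},\qquad \frac{\kappa r}\mu\le10^{-6}\nu^3(\mu/L)^{3/2}.
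\]
Put $R_2=10^{-4}\nu^2\mu^2/(\kappa L)$. For every $K\ge1$, the loss $F_K$ is strongly convex on $B(R_2)$ and has a critical point in $B(R_2/4)$. The \maml \ode converges linearly to this point from everywhere in $B(R_2/4)$.
\end{theorem}

For example, if the law of $H_i$ is rotation invariant and $\ell_i$ is simple, then one can take $\nu^2=1/d$.

As in \citep{xu2021}, the analysis of the \ode has a large gradient part and a small gradient part. The next two subsections give the estimates that make each part uniform in $K$.

\subsection{Large Gradient Phase: Confinement via Path Length}

Far from $\widehat w_K$, the difficulty is to show that a long curved valley does not carry the flow out of the ball. We use one gradient inequality for each of the $d$ slow modes.

\begin{lemma}[Proof in Appendix~\ref{app:landscape}]\label{lem:gradient}
Under the hypotheses of Theorem~\ref{thm:landscape}, for $w\in B(R_1)$ and $1\le j\le d$,
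\[
\norm{\nabla F_K(w)}\ge q_j^K\Big(\frac s4\sqrt{2\mu\,\calE_K(w)}-2Lq_{j+1}^K\big(\norm{w-\wjt}+\sigma/\mu\big)\Big).
\]
\end{lemma}

While $\sqrt{\calE_K}$ falls from order $q_j^K$ to order $q_{j+1}^K$, its slope is at least of order $q_j^K$. The distance covered in this stage is therefore bounded independently of $K$, and there are only $d+1$ stages. Bounding length by a gradient inequality is a standard argument that goes back to {\L}ojasiewicz; see \citep{gupta2021}. The estimates of the next subsection turn the length bound into confinement.

\subsection{Small Gradient Phase: Uniqueness via a Curvature Bound}

The central estimate says that the negative curvature of the meta-loss of a task is controlled by its own meta-gradient, with a constant that is independent of $K$.

\begin{lemma}[Proof in Appendix~\ref{app:landscape}]\label{lem:curvature}
Suppose Assumption~\ref{as:reg} holds. For every $K\ge1$ and all $w,w'$ within distance $\mu^2/(112\kappa L)$ of $w_i^*$,
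\begin{align*}
F_{i,K}(w')\ge{}&F_{i,K}(w)+\inner{\nabla F_{i,K}(w)}{w'-w}+\frac\mu4\norm{U_i^K(w')-U_i^K(w)}^2\\
&-\frac{27\kappa}\mu\norm{\nabla F_{i,K}(w)}\,\norm{w'-w}^2 .
\end{align*}
\end{lemma}

Gradient-dependent smoothness bounds are known for one inner step \citep{fallah2020} and for the proximal objective \citep{chayti2026}. What matters here is that the negative term has no additive constant, so it can be compared with exponentially small curvature. Diversity is then used twice. The slow directions span $\Rd$, so the positive term is at least of order $q_d^{2K}\norm{w'-w}^2$ on average. They are also independent, so large task meta-gradients cannot cancel in $\nabla F_K$. This gives the following inequality.

\begin{proposition}[Proof in Appendix~\ref{app:landscape}]\label{prop:key}
Under the hypotheses of Theorem~\ref{thm:landscape}, put $\eta=108\bk/(s\mu)$. For all $w,w'\in B(R_1)$,
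\[
F_K(w')\ge F_K(w)+\inner{\nabla F_K(w)}{w'-w}+\Big(\frac{m_K}2-\eta\norm{\nabla F_K(w)}\Big)\norm{w'-w}^2 .
\]
\end{proposition}

At a critical point $w$, this is the strong convexity inequality against every other point of the ball.

\section{Examples}\label{sec:examples}

\paragraph{Adaptation independent of the condition number.}
Let $\Rd=V_1\oplus\dots\oplus V_M$. Suppose that $H_i$ equals $\mu$ on $V_i$ and $L$ on $V_i^\perp$, with $\mu<L$, and let $\alpha=1/(2L)$. Then $s>0$, $q_1=1-\frac\mu{2L}$ and $q_{d+1}=\frac12$. As $\varepsilon\to0$, fine-tuning from $\wjt$ to excess loss $\varepsilon$ generically takes $\Theta(\frac L\mu\log\frac1\varepsilon)$ steps. If $h\le s^2/80$, fine-tuning from $w_\infty$ takes at most $\log_4\frac1\varepsilon+O(1)$ steps.

\paragraph{The cost of ordinary meta-training.}
For quadratic tasks, $\nabla^2F_K=\sum_jp_{i(j)}\lambda_jq_j^{2K}v_jv_j^\top$. Its largest eigenvalue is at least $p_{i(1)}\mu q_1^{2K}$. Testing on a vector orthogonal to $v_1,\dots,v_{d-1}$ shows that its smallest eigenvalue is at most $Lq_d^{2K}$. So $m_K$ has the right dependence on $K$. Moreover, gradient descent on $F_K$ with a constant outer step needs $\Omega(p_{i(1)}\frac\mu L(q_1/q_d)^{2K})$ iterations to halve the error in the worst case. This is exponential in $K$ whenever $\lambda_1<\lambda_d$.

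\paragraph{Unseen tasks.}
Suppose that the pool satisfies the hypotheses of Theorem~\ref{thm:fast} with $\lambda_d<\lambda_{d+1}$, and that it comes from a larger family of tasks. If some $w^\dagger\in B(R_0)$ has convergence factor below $q_d$ on every member of the family, then uniqueness gives $w^\dagger=w_\infty$. So \maml recovers $w^\dagger$ from the finite pool as $K\to\infty$. Some shared structure of this kind is necessary for the gain in rate to transfer. The proof of Theorem~\ref{thm:variational} shows that from a fixed point, almost every translate of a new task converges at the rate of its own slowest mode.

\paragraph{Too little diversity.}
The condition $h\lesssim s^2$ in Theorem~\ref{thm:fast} cannot be weakened by more than a constant factor.

\begin{proposition}[Proof in Appendix~\ref{app:examples}]\label{prop:sharp}
Let $\mu=1$, $L=4$ and $0<\alpha\le1/8$. There is an absolute constant $C$ such that for every sufficiently small $s>0$ there are two tasks on $\RR^2$ with diversity $s$ and $h\le Cs^2$ for which $q_{d+1}=1-3\alpha$, but $\rho(w)\ge1-2\alpha$ for all $w\in\RR^2$.
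\end{proposition}

When $s=0$, no amount of similarity between the tasks makes \maml tractable for all $K$, even if a fast initialization exists.

\begin{proposition}[Proof in Appendix~\ref{app:examples}]\label{prop:hard}
Let $\mu=1$, $L=4$, $0<\alpha\le1/8$ and $\kappa,\sigma>0$. There is $a\ne0$ such that for every $d\ge2$ there is a random pair of tasks on $\Rd$ satisfying Assumptions~\ref{as:reg} and~\ref{as:var} with the following properties, for all $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\min\calE_K\le2(1-3\alpha)^{2K}$, while $\wjt$ is a strict local minimizer with $\calE_K(\wjt)=\frac{a^2}4(1-2\alpha)^{2K}$.
\item If a randomized algorithm queries the losses and all their derivatives at $N$ points, then its output $w$ satisfies $\calE_K(w)\ge\calE_K(\wjt)$ with probability at least $1-(N+1)e^{-3(d-1)/8}$.
\end{enumerate}
\end{proposition}

\section{Conclusions}

For diverse and moderately nonlinear strongly convex tasks, \maml with a long inner loop spends its $d$ parameters on cancelling the $d$ slowest modes of the task pool. This gives the generically optimal rate of adaptation. The \maml solution can be reached by the \bmm \ode, or by \msm in a number of iterations that does not depend on the length of the inner loop. Our uniqueness statements concern a ball around the joint-training solution, and they do not exclude other critical points outside it. We do not know the best powers of $s$ and $L/\mu$ in \eqref{eq:cond}, or whether the factor $d$ in Theorem~\ref{thm:landscape}(ii) is needed.

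\begin{thebibliography}{99}\small

\bibitem[Agmon and Nirenberg(1967)]{agmon1967}
S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Communications on Pure and Applied Mathematics}, 20, 1967.

\bibitem[Ball(1997)]{ball1997}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Bock and Plitt(1984)]{bock1984}
H.~G. Bock and K.~J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. In \emph{IFAC World Congress}, 1984.

\bibitem[Charles and Kone\v{c}n\'y(2021)]{charles2021}
Z.~Charles and J.~Kone\v{c}n\'y. Convergence and accuracy trade-offs in federated learning and meta-learning. In \emph{AISTATS}, 2021. arXiv:2103.05032.

\bibitem[Chayti and Jaggi(2026)]{chayti2026}
E.~M. Chayti and M.~Jaggi. A new first-order meta-learning algorithm with convergence guarantees. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2409.03682.

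\bibitem[Collins et~al.(2020)]{collins2020}
L.~Collins, A.~Mokhtari, and S.~Shakkottai. How does the task landscape affect MAML performance? arXiv:2010.14672, 2020.

\bibitem[Coppel(1978)]{coppel1978}
W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Springer, 1978.

\bibitem[Deleu et~al.(2022)]{deleu2022}
T.~Deleu et~al. Continuous-time meta-learning with forward mode differentiation. In \emph{ICLR}, 2022.

\bibitem[Fallah et~al.(2020)]{fallah2020}
A.~Fallah, A.~Mokhtari, and A.~Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In \emph{AISTATS}, 2020. arXiv:1908.10400.

\bibitem[Finn et~al.(2017)]{finn2017}
C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In \emph{ICML}, 2017.

\bibitem[Finn et~al.(2019)]{finn2019}
C.~Finn, A.~Rajeswaran, S.~Kakade, and S.~Levine. Online meta-learning. In \emph{ICML}, 2019.

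\bibitem[Gupta et~al.(2021)]{gupta2021}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ji et~al.(2022)]{ji2022}
K.~Ji, J.~Yang, and Y.~Liang. Theoretical convergence of multi-step model-agnostic meta-learning. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2002.07836.

\bibitem[Khodak et~al.(2019)]{khodak2019}
M.~Khodak, M.-F. Balcan, and A.~Talwalkar. Provable guarantees for gradient-based meta-learning. In \emph{ICML}, 2019.

\bibitem[Levinson(1948)]{levinson1948}
N.~Levinson. The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Mathematical Journal}, 15, 1948.

\bibitem[Mishchenko et~al.(2023)]{mishchenko2023}
K.~Mishchenko, S.~Hanzely, and P.~Richt\'arik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.

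\bibitem[Molybog and Lavaei(2020)]{molybog2020}
I.~Molybog and J.~Lavaei. When does MAML objective have benign landscape? arXiv:2006.00453, 2020.

\bibitem[Nicolaides(1987)]{nicolaides1987}
R.~A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. \emph{SIAM Journal on Numerical Analysis}, 24, 1987.

\bibitem[Pituk(2002)]{pituk2002}
M.~Pituk. More on Poincar\'e's and Perron's theorems for difference equations. \emph{Journal of Difference Equations and Applications}, 8, 2002.

\bibitem[Rajeswaran et~al.(2019)]{rajeswaran2019}
A.~Rajeswaran, C.~Finn, S.~Kakade, and S.~Levine. Meta-learning with implicit gradients. In \emph{NeurIPS}, 2019.

\bibitem[Stewart(1989)]{stewart1989}
G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112, 1989.

\bibitem[Wang et~al.(2022)]{wang2022}
H.~Wang, Y.~Wang, R.~Sun, and B.~Li. Global convergence of MAML and theory-inspired neural architecture search for few-shot learning. In \emph{CVPR}, 2022. arXiv:2203.09137.

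\bibitem[Xu et~al.(2021)]{xu2021}
R.~Xu, L.~Chen, and A.~Karbasi. Meta learning in the continuous time limit. In \emph{AISTATS}, 2021. arXiv:2006.10921.

\end{thebibliography}

\newpage
\appendix

\section{Estimates for Perturbed Linear Recursions}\label{app:linear}

\paragraph{Stacking the tasks.}
Let $\calX=(\Rd)^M$ with the inner product $\inner x{x'}=\sum_ip_i\inner{x^i}{x'^i}$, where superscripts denote blocks. Define
\[
\varphi(x)=\sum_ip_i\big(f_i(w_i^*+x^i)-f_i(w_i^*)\big),\qquad T(x)=x-\alpha\nabla\varphi(x).
\]
For this inner product, the blocks of $\nabla\varphi(x)$ are $\nabla f_i(w_i^*+x^i)$, and $\nabla^2\varphi$ is block diagonal. Since $\norm{x^i}\le\norm x/\sqrt{p_i}$, the function $\varphi$ satisfies Assumption~\ref{as:reg} with $\bk$ in place of $\kappa$. The map $T$ is a bijection with $T(0)=0$ and
\[
\tfrac12\norm{x-x'}\le\norm{T(x)-T(x')}\le(1-\alpha\mu)\norm{x-x'}.
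\]
Put $H=\nabla^2\varphi(0)$, $A=I-\alpha H$ and $g(x)=\nabla\varphi(x)-Hx$. Then $g(0)=0$, $Dg(0)=0$, and $Dg$ is $\bk$-Lipschitz.

Let $\iota w=(w,\dots,w)$. This is an isometry from $\Rd$ into $\calX$, with adjoint $\iota^*y=\sum_ip_iy^i$. Let $w^*=(w_1^*,\dots,w_M^*)$. To a point $w\in\Rd$ we attach the sequences
\begin{equation}\label{eq:traj}
x_0=\iota w-w^*,\quad x_{k+1}=T(x_k),\qquad y_K=\nabla\varphi(x_K),\quad y_k=(I-\alpha\nabla^2\varphi(x_k))y_{k+1}.
\end{equation}
Then $\calE_K(w)=\varphi(x_K)$, $y_0=\nabla(\varphi\circ T^K)(x_0)$ and $\nabla F_K(w)=\iota^*y_0$. For a second point $w'$ we write $x_k'$ for its sequence and $\delta_k=x_k'-x_k$. Except in the proof of Theorem~\ref{thm:population}, we put $r=\sigma/\mu$. Strong convexity and Assumption~\ref{as:var} give $\norm{\iota\wjt-w^*}\le r$, so
\begin{equation}\label{eq:x0}
\norm{x_0}\le\norm{w-\wjt}+r .
\end{equation}

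The operator $A$ has an orthonormal eigenbasis whose $j$-th vector is $v_j/\sqrt{p_{i(j)}}$, placed in block $i(j)$, with eigenvalue $q_j$. Let $P_j$ project onto the first $j$ of these vectors, and let $P_j^\perp=I-P_j$. The diversity $s$ is the smallest singular value of $P_d\iota:\Rd\to\ran P_d$. Both spaces have dimension $d$, so the adjoint has the same singular values. Hence
\begin{equation}\label{eq:div}
\norm{P_d\iota w}\ge s\norm w\quad(w\in\Rd),\qquad\norm{\iota^*y}\ge s\norm y\quad(y\in\ran P_d).
\end{equation}
We set $q_0=1$ and $q_{Md+1}=1/2$.

\begin{lemma}\label{lem:split}
Let $0\le j\le Md$ and $q\in[q_{j+1},q_j]$. Suppose $z_{k+1}=Az_k+e_k$ for $0\le k<K$, and put
\[
N=\max_{0\le k\le K}q^{-k}\norm{z_k},\qquad S=\sum_{k<K}q^{-k-1}\norm{e_k}.
\]
Then
\begin{enumerate}[label=(\alph*)]
\item $\norm{P_jz_0}\le q^{-K}\norm{P_jz_K}+S$;
\item $q^{-K}\norm{P_j^\perp z_K}\le\norm{P_j^\perp z_0}+S$;
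\item $N\le\norm{P_j^\perp z_0}+q^{-K}\norm{P_jz_K}+S$;
\item if $s>0$ and $j=d$, then $N\le\frac2s\big(\dist(z_0,\ran\iota)+q^{-K}\norm{P_dz_K}+S\big)$;
\item if $s>0$ and $j\le d$, then $N\le\frac2s\big(\norm{P_j^\perp z_0}+q^{-K}\norm{\iota^*z_K}+S\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solving forward and backward gives
\[
P_j^\perp z_k=A^kP_j^\perp z_0+\sum_{l<k}A^{k-1-l}P_j^\perp e_l,\qquad
P_jz_k=A^{k-K}P_jz_K-\sum_{l=k}^{K-1}A^{k-1-l}P_je_l .
\]
We have $\norm{A^nP_j^\perp}\le q^n$ for $n\ge0$ and $\norm{A^nP_j}\le q^n$ for $n\le0$. This proves (a), (b) and (c).

For (d), write $z_0=\iota v+z$ with $\norm z=\dist(z_0,\ran\iota)$. By \eqref{eq:div} and (a), $s\norm v\le\norm z+q^{-K}\norm{P_dz_K}+S$. Insert $\norm{P_d^\perp z_0}\le\norm v+\norm z$ in (c) and use $s\le1$.

For (e), \eqref{eq:div} gives $s\norm{P_jz_K}\le\norm{\iota^*z_K}+\norm{P_j^\perp z_K}$. Bound the last term by (b) and insert the result in (c).
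\end{proof}

Call a sequence \emph{$\epsilon$-linear} if $z_{k+1}=A_kz_k$, where each $A_k$ is self-adjoint with spectrum in $[\frac12,1]$ and $\sum_k\norm{A_k-A}\le\epsilon/2$. Since $q\ge1/2$, Lemma~\ref{lem:split} applies to such a sequence with
\begin{equation}\label{eq:absorb}
S\le\epsilon N .
\end{equation}

\begin{lemma}\label{lem:eps}
Let $\epsilon\le1/3$.
\begin{enumerate}[label=(\alph*)]
\item If $x_0,x_0'\in\calX$ have norm at most $\epsilon\mu/(2\bk)$, then $(x_k)_k$, $(\delta_k)_k$ and $(y_{K-k})_k$ are $\epsilon$-linear.
\item Every $\epsilon$-linear sequence satisfies, for $0\le k\le K$,
\[
\norm{z_k}\le3\norm{z_0}^{1-k/K}\norm{z_K}^{k/K},\qquad\norm{z_k}\le2q_1^k\norm{z_0}.
\]
\item If an infinite $\epsilon$-linear sequence has $\norm{z_k}=o(q_j^k)$, then $\norm{P_jz_0}\le2\epsilon\norm{P_j^\perp z_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The step matrices have the form $I-\alpha\bar H_k$. For $x_k$, the operator $\bar H_k$ is the average of $\nabla^2\varphi$ over the segment $[0,x_k]$. For $\delta_k$ it is the average over $[x_k,x_k']$. For $y$ the operators are $\nabla^2\varphi(x_k)$, in reverse order. In each case $\norm{\bar H_k-H}\le(1-\alpha\mu)^k\epsilon\mu/2$, and $\sum_k\alpha(1-\alpha\mu)^k\le1/\mu$.

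(b) We may assume $z_0\ne0$. Take $q=(\norm{z_K}/\norm{z_0})^{1/K}\in[\frac12,1]$ and choose $j$ with $q\in[q_{j+1},q_j]$. Lemma~\ref{lem:split}(c) and \eqref{eq:absorb} give $(1-\epsilon)N\le2\norm{z_0}$, which is the first bound. For the second, take $j=0$ and $q=q_1$.

(c) Take $q=q_j$. Lemma~\ref{lem:split}(a) and (c) with \eqref{eq:absorb} give
\[
\norm{P_jz_0}\le q^{-K}\norm{z_K}+2\epsilon\big(\norm{P_j^\perp z_0}+q^{-K}\norm{z_K}\big).
\]
Let $K\to\infty$.
\end{proof}

Lemma~\ref{lem:split}(a)--(c) and Lemma~\ref{lem:eps} do not use $M\ge2$. We will also apply them to a single task, for which $\bk=\kappa$.

\section{Proof of Theorem~\ref{thm:variational}}\label{app:variational}

\begin{proof}
Since $\frac\mu2\norm{x_K}^2\le\calE_K(w)\le\frac L2\norm{x_K}^2$, it suffices to study $\norm{x_K}^{1/K}$. Let $\mathcal N$ be the closed ball of radius $\mu/(6\bk)$ around $0$ in $\calX$. Lemma~\ref{lem:eps} with $\epsilon=1/3$ shows that for $z\in\mathcal N\setminus\{0\}$ and $1\le k\le K$,
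\[
\Big(\frac{\norm{T^Kz}}{\norm z}\Big)^{1/K}\ge\Big(\frac{\norm{T^kz}}{3\norm z}\Big)^{1/k}.
\]
The right side is continuous in $z$. Therefore, if $z_n\to z\ne0$ in $\mathcal N$ and $K_n\to\infty$, then
\[
\liminf_n\norm{T^{K_n}z_n}^{1/K_n}\ge\sup_k\Big(\frac{\norm{T^kz}}{3\norm z}\Big)^{1/k}\ge\limsup_k\norm{T^kz}^{1/k}.
\]
A fixed power of $T$ maps any given bounded set into $\mathcal N$, and it maps nonzero points to nonzero points. Taking $z_n=z$ shows that $\tau(x)=\lim_k\norm{T^kx}^{1/k}$ exists for every $x\in\calX$, with $\tau(0)=0$. Thus $\rho(w)=\tau(\iota w-w^*)$. The general case gives
\begin{equation}\label{eq:gamma}
\liminf_n\calE_{K_n}(w_n)^{1/(2K_n)}\ge\rho(w)\qquad\text{whenever }w_n\to w\text{ and }K_n\to\infty.
\end{equation}

(i) Let $x\ne0$, so that $\tau(x)\ge1/2$. Let $j$ be the number of modes $l$ with $q_l>\tau(x)$. The tail of $(T^kx)_k$ from index $n$ is $\epsilon_n$-linear with $\epsilon_n\to0$. By Lemma~\ref{lem:eps}(c), $\norm{P_jT^nx}=o(\norm{T^nx})$; this is trivial if $j=0$. Hence $j<Md$ and $\norm{T^{n+1}x}\le(q_{j+1}+o(1))\norm{T^nx}$. So $\tau(x)\le q_{j+1}$, and equality holds by the choice of $j$.

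(ii) Suppose that minimizers of $\calE_{K_n}$ on $W$ converge to $w$. By \eqref{eq:gamma}, for every $w'\in W$,
\[
\rho(w)\le\liminf_n\big(\min_W\calE_{K_n}\big)^{1/(2K_n)}\le\limsup_n\big(\min_W\calE_{K_n}\big)^{1/(2K_n)}\le\rho(w').
\]
So $w$ minimizes $\rho$ on $W$, and the values converge to $\rho(w)$ along this sequence. By compactness, every sequence of minimizers has such a subsequence.

(iii) Let $Z_j=\{x\in\calX:\tau(x)<q_j\}$. For $x,x'\in Z_j\cap\mathcal N$, Lemma~\ref{lem:eps}(c) applied to the difference of their orbits gives $\norm{P_j(x-x')}\le\norm{P_j^\perp(x-x')}$. So $Z_j\cap\mathcal N$ is a Lipschitz graph over a subset of $\ran P_j^\perp$. Also $Z_j=\bigcup_kT^{-k}(Z_j\cap\mathcal N)$, and $T^{-1}$ is Lipschitz. Hence $Z_j$ is covered by countably many Lipschitz images of subsets of $\RR^{Md-j}$.

Translating the tasks changes $w^*$ and leaves $\varphi$ unchanged. Some $w$ has $\rho(w)<q_{d+1}$ exactly when $w^*\in\ran\iota-Z_{d+1}$. This set is covered by countably many Lipschitz images of subsets of $\RR^{Md-1}$, so it is null.

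Now let $i=i(1)$. The same covering argument for task $i$ alone gives a null set $Z\subset\Rd$ such that gradient descent on $f_i$ has factor $q_1$ whenever the initial displacement $x^i$ lies outside $Z$. The vector $y=\nabla\varphi(\iota\wjt-w^*)$ lies in $\ker\iota^*$, and $w^*=\iota\wjt-(\nabla\varphi)^{-1}(y)$. If $\rho(\wjt)<q_1$, then $y^i$ lies in the image $Z'$ of $Z$ under the $i$-th block of $\nabla\varphi$, and $Z'$ is null. As $M\ge2$, the map $y\mapsto y^i$ sends $\ker\iota^*$ onto $\Rd$. So $\{(w,y):y^i\in Z'\}$ is null in the $Md$-dimensional space $\Rd\times\ker\iota^*$. Its image under the Lipschitz map $(w,y)\mapsto\iota w-(\nabla\varphi)^{-1}(y)$ is null and contains every exceptional $w^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The hypothesis $h\le s^2/80$ is equivalent to $5r/s\le R_0$.

\begin{lemma}\label{lem:primal}
If $h\le s^2/80$ and $w,w'\in B(R_0)$, then $\norm{w'-w}\le\frac4sq_d^{-K}\norm{\delta_K}$.
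\end{lemma}

\begin{proof}
By \eqref{eq:x0}, both $x_0$ and $x_0'$ have norm at most $2R_0$. So $(\delta_k)$ is $\epsilon$-linear with $\epsilon=s/4$. Since $\delta_0\in\ran\iota$, Lemma~\ref{lem:split}(d) with $q=q_d$ gives $N\le\frac2sq_d^{-K}\norm{\delta_K}+N/2$. Finally, $\norm{w'-w}=\norm{\delta_0}\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $q=q_{d+1}$ and fix $K$. For a sequence $z=(z_0,\dots,z_K)$ in $\calX$, put $N(z)=\max_kq^{-k}\norm{z_k}$, and define $z^+$ by
\[
z^+_{k+1}=Az^+_k-\alpha g(z_k),\qquad z_0^+\in\ran\iota-w^*,\qquad P_dz_K^+=0 .
\]
There is exactly one solution, because $w\mapsto A^KP_d\iota w$ is a bijection onto $\ran P_d$. By Lemma~\ref{lem:split}(d), the image of the zero sequence has $N\le2r/s$. If $N(z),N(z')\le4r/s$, then
\[
\sum_kq^{-k-1}\alpha\norm{g(z_k)-g(z_k')}\le\frac{4\bk r}sN(z-z')\sum_k\alpha q^{k-1}\le\frac{8h}sN(z-z').
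\]
By Lemma~\ref{lem:split}(d) again, $z\mapsto z^+$ has Lipschitz constant at most $16h/s^2\le1/5$ on the ball $\{N\le4r/s\}$. It therefore maps this ball into itself and has a fixed point. The fixed point is an orbit of $T$ that starts in $\ran\iota-w^*$ and satisfies $\norm{z_k}\le(4r/s)q^k$ for $k\le K$.

Let $K\to\infty$ along a subsequence on which the starting points converge. By continuity of $T$, we obtain $w_\infty$ whose orbit satisfies
\[
\norm{x_k^\infty}\le\frac{4r}s\,q_{d+1}^k\qquad\text{for all }k\ge0 .
\]
Then $\norm{w_\infty-\wjt}\le4r/s+r\le5r/s$. The bound $\varphi(x)\le\frac L2\norm x^2$ gives \eqref{eq:value}.

Let $\widehat x_k$ be the orbit of $\widehat w_K$. From $\varphi(\widehat x_K)\le\varphi(x_K^\infty)$ we get $\norm{\widehat x_K}\le\sqrt{L/\mu}\,\norm{x_K^\infty}$. Thus $\norm{\widehat x_K-x_K^\infty}\le\frac{8r}s\sqrt{L/\mu}\,q_{d+1}^K$, and Lemma~\ref{lem:primal} gives \eqref{eq:limit}.

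Finally, suppose $q_{d+1}<q_d$, and let $w\in B(R_0)$ have $\rho(w)<q_d$. Then $q_d^{-K}\norm{x_K-x_K^\infty}\to0$, so $w=w_\infty$ by Lemma~\ref{lem:primal}.
\end{proof}

\section{Proof of the Landscape and Convergence Results}\label{app:landscape}

\paragraph{Proof of Lemma~\ref{lem:curvature}}

\begin{proof}
Use the notation \eqref{eq:traj} for the single task $i$, so that $x_0=w-w_i^*$ and $y_0=\nabla F_{i,K}(w)$. By Taylor's theorem, $\delta_{k+1}=(I-\alpha\nabla^2\varphi(x_k))\delta_k+\zeta_k$ with $\norm{\zeta_k}\le\frac{\alpha\kappa}2\norm{\delta_k}^2$. Hence
\[
\inner{y_{k+1}}{\delta_{k+1}}=\inner{y_k}{\delta_k}+\inner{y_{k+1}}{\zeta_k}.
\]
Sum this identity over $k$, and use $\norm{y_{k+1}}\le2\norm{y_k}$ and the strong convexity of $\varphi$. We obtain
\begin{equation}\label{eq:telescope}
\varphi(x_K')-\varphi(x_K)\ge\inner{y_K}{\delta_K}+\frac\mu2\norm{\delta_K}^2\ge\inner{y_0}{\delta_0}+\frac\mu2\norm{\delta_K}^2-\alpha\kappa\sum_{k<K}\norm{y_k}\norm{\delta_k}^2 .
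\end{equation}
Both $(\delta_k)$ and $(y_{K-k})$ are $\frac13$-linear, and $\norm{y_K}\le L(1-\alpha\mu)^K\norm{x_0}$. Lemma~\ref{lem:eps}(b) therefore gives
\begin{align*}
\norm{y_k}\norm{\delta_k}^2&\le27\big(\norm{y_0}\norm{\delta_0}^2\big)^{1-k/K}\big(\norm{y_K}\norm{\delta_K}^2\big)^{k/K}\\
&\le27(1-\alpha\mu)^k\big(\norm{y_0}\norm{\delta_0}^2+L\norm{x_0}\norm{\delta_K}^2\big).
\end{align*}
So the term subtracted in \eqref{eq:telescope} is at most $\frac{27\kappa}\mu(\norm{y_0}\norm{\delta_0}^2+L\norm{x_0}\norm{\delta_K}^2)$. The hypothesis on $w$ gives $27\kappa L\norm{x_0}/\mu\le\mu/4$, which completes the proof.
\end{proof}

For the next three proofs assume \eqref{eq:cond}, and put
\[
\epsilon=\frac{4\bk R_1}\mu=4\cdot10^{-5}\,\frac{s^3\mu}L,\qquad R_*=\frac{37r}{s^2}\sqrt{\frac L\mu}.
\]
Condition \eqref{eq:cond} implies $h\le s^2/80$ and $r\le R_*\le R_1/8$. Also $R_1<R_0$. By \eqref{eq:x0}, every $w\in B(R_1)$ has $\norm{x_0}\le2R_1=\epsilon\mu/(2\bk)$. So all sequences attached to points of $B(R_1)$ are $\epsilon$-linear.

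\paragraph{Proof of Lemma~\ref{lem:gradient}}

\begin{proof}
Apply Lemma~\ref{lem:split} to $(x_k)$ with index $j$ and $q=q_{j+1}$. Part (c) gives $N\le2(\norm{x_0}+q^{-K}\norm{x_K})$, and then part (b) gives
\[
\norm{P_j^\perp x_K}\le2q_{j+1}^K\norm{x_0}+2\epsilon\norm{x_K}.
\]
We have $y_K=Hx_K+g(x_K)$ with $\norm{g(x_K)}\le\epsilon\mu\norm{x_K}$, and $\norm{x_K}\le\norm{y_K}/\mu$. Since $H$ commutes with $P_j$,
\[
\norm{P_j^\perp y_K}\le2Lq_{j+1}^K\norm{x_0}+3\epsilon\frac L\mu\norm{y_K}.
\]
Now apply Lemma~\ref{lem:split}(e) to $z_k=y_{K-k}$ with $q=q_j$. For this sequence $\iota^*z_K=\nabla F_K(w)$ and $\norm{y_K}\le N$. Therefore
\[
N\le\frac2s\Big(2Lq_{j+1}^K\norm{x_0}+q_j^{-K}\norm{\nabla F_K(w)}+4\epsilon\frac L\mu N\Big).
\]
As $8\epsilon L/(s\mu)\le1/2$, this yields
\begin{equation}\label{eq:dual}
\max\big\{\norm{y_K},\,q_j^{-K}\norm{y_0}\big\}\le N\le\frac4s\Big(2Lq_{j+1}^K\norm{x_0}+q_j^{-K}\norm{\nabla F_K(w)}\Big).
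\end{equation}
The lemma follows from \eqref{eq:dual}, \eqref{eq:x0} and the inequality $\norm{y_K}^2\ge2\mu\varphi(x_K)$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:key}}

\begin{proof}
Regard $\varphi$ as a single task on $\calX$. Since $2R_1\le\mu^2/(112\bk L)$, Lemma~\ref{lem:curvature} gives
\[
F_K(w')\ge F_K(w)+\inner{\nabla F_K(w)}{w'-w}+\frac\mu4\norm{\delta_K}^2-\frac{27\bk}\mu\norm{y_0}\norm{\delta_0}^2 .
\]
By \eqref{eq:dual} with $j=d$, we have $\norm{y_0}\le\frac4s\norm{\nabla F_K(w)}+\frac{8L}sq_d^{2K}\norm{x_0}$. Using $\bk\norm{x_0}/\mu\le\epsilon/2$ and Lemma~\ref{lem:primal},
\[
\frac{27\bk}\mu\norm{y_0}\norm{\delta_0}^2\le\eta\norm{\nabla F_K(w)}\norm{\delta_0}^2+\frac{1728\,\epsilon L}{s^3}\norm{\delta_K}^2 .
\]
The last coefficient is less than $\mu/8$. By Lemma~\ref{lem:primal} once more, $\frac\mu8\norm{\delta_K}^2\ge\frac{m_K}2\norm{w'-w}^2$.
\end{proof}

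\paragraph{Proof of Theorem~\ref{thm:landscape}}

\begin{proof}
(i) By Theorem~\ref{thm:fast}, every minimizer of $F_K$ on $B(R_0)$ lies in $B(R_*)$, so it is a critical point. By Proposition~\ref{prop:key}, any critical point in $B(R_1)$ is the strict minimizer on $B(R_1)$ and satisfies the stated lower bound. Hence there is exactly one.

Write $\widehat w=\widehat w_K$, let $w\in B(R_1)$, and put $D=\norm{w-\widehat w}$. Proposition~\ref{prop:key} with $w'=\widehat w$ reads
\begin{equation}\label{eq:toward}
0\le F_K(w)-F_K(\widehat w)\le\inner{\nabla F_K(w)}{w-\widehat w}+\eta\norm{\nabla F_K(w)}D^2-\frac{m_K}2D^2 .
\end{equation}
Since $\eta D\le2\eta R_1\le0.01$, the right side is at most $1.01\norm{\nabla F_K(w)}D-\frac{m_K}2D^2\le\norm{\nabla F_K(w)}^2/m_K$.

(ii) Now $r\le R_*\le R_1/(8d)$. The gradient $\nabla F_K$ is locally Lipschitz, so \eqref{eq:ode} is well posed. Consider the solution up to the first time, if any, at which $\norm{w-\wjt}=R_1/d$. We bound its length on this interval. Put
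\[
R'=\frac{2R_1}d,\qquad\gamma=\sqrt{\calE_K},\qquad b_j=\frac{16LR'}{s\sqrt{2\mu}}\,q_j^K .
\]
On the interval we have $\norm{x_0}\le\norm{w-\wjt}+r\le R'$. By Lemma~\ref{lem:eps}(b), $\gamma\le\sqrt{2L}\,q_1^KR'\le b_1$. Along the flow, $\gamma$ decreases at rate $\norm{\nabla F_K}/(2\gamma)$ per unit length.

Let $1\le j\le d$. While $b_{j+1}\le\gamma\le b_j$, Lemma~\ref{lem:gradient} gives $\norm{\nabla F_K}\ge\frac s8\sqrt{2\mu}\,q_j^K\gamma$. The length of this stage is therefore at most
\[
\frac{16\,b_j}{s\sqrt{2\mu}\,q_j^K}=\frac{128LR'}{s^2\mu}.
\]
Once $\gamma\le b_{d+1}$, we also have $\sqrt{F_K-F_K(\widehat w)}\le b_{d+1}$. By (i), this square root decreases at rate at least $\sqrt{m_K}/2$ per unit length. So the last stage has length at most $2b_{d+1}/\sqrt{m_K}\le182LR'/(s^2\mu)$. The total length $\ell$ thus satisfies
\[
\ell\le\frac{(128d+182)LR'}{s^2\mu}\le\frac{620LR_1}{s^2\mu},\qquad\eta\ell\le108\cdot620\cdot10^{-5}<\log2 .
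\]

By \eqref{eq:toward}, $\frac d{dt}D^2\le2\eta\norm{\dot w}D^2$. Hence $D(t)\le e^{\eta\ell}D(0)\le R_1/(2d)$, and $\norm{w(t)-\wjt}\le5R_1/(8d)$. So the solution never reaches distance $R_1/d$ from $\wjt$. By (i),
\[
\frac d{dt}\big(F_K(w)-F_K(\widehat w)\big)=-\norm{\nabla F_K(w)}^2\le-m_K\big(F_K(w)-F_K(\widehat w)\big)
\]
for all $t\ge0$, which proves the rate.

In the first phase of the \bmm \ode, $\norm{\nabla f}$ decays at least like $e^{-\mu t}$. This phase therefore ends in finite time, at a point with $\norm{w-\wjt}\le\varepsilon_0/\mu=R_1/(8d)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:population}}

\begin{proof}
We apply Appendix~\ref{app:linear} to each task separately. Taking traces shows that $\nu\le1$, so $r\le R_2$. For $w,w'\in B(R_2)$, the sequences of task $i$ start with $\norm{x_0},\norm{x_0'}\le2R_2$. They are $\epsilon$-linear with $\epsilon=4\kappa R_2/\mu=4\cdot10^{-4}\nu^2\mu/L$. Put $\omega_i=(1-\alpha\ell_i)^K$ and $\Omega=\EE\,\omega_i^2$.

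Lemma~\ref{lem:eps}(b) gives
\[
\norm{U_i^K(w)-w_i^*}\le2\omega_i\norm{w-w_i^*},\qquad\norm{\nabla F_{i,K}(w)}\le4L\omega_i^2\norm{w-w_i^*}.
\]
Apply Lemma~\ref{lem:split}(a) to $(\delta_k)$ with $j=1$ and $q=1-\alpha\ell_i$, taking $z_i$ as the first eigenvector. Here $N\le2\norm{\delta_0}$ by Lemma~\ref{lem:eps}(b), so
\[
\omega_i|\inner{z_i}{w'-w}|\le\norm{U_i^K(w')-U_i^K(w)}+2\epsilon\omega_i\norm{w'-w}.
\]
Take $L^2(p)$ norms, and recall that $\omega_i$ is a function of $\ell_i$. This gives
\begin{equation}\label{eq:pop}
\Big(\EE\norm{U_i^K(w')-U_i^K(w)}^2\Big)^{1/2}\ge(\nu-2\epsilon)\sqrt\Omega\,\norm{w'-w}\ge\frac\nu2\sqrt\Omega\,\norm{w'-w}.
\end{equation}
Averaging Lemma~\ref{lem:curvature} over the tasks, we obtain
\[
F_K(w')-F_K(w)-\inner{\nabla F_K(w)}{w'-w}\ge\Big(\frac{\mu\nu^2}{16}-54\epsilon L\Big)\Omega\norm{w'-w}^2\ge\frac{\mu\nu^2\Omega}{32}\norm{w'-w}^2 .
\]
So $F_K$ is strongly convex on $B(R_2)$.

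Let $\widehat w$ be its minimizer on this ball. Then $\frac\mu2\EE\norm{U_i^K(\widehat w)-w_i^*}^2\le\calE_K(\wjt)\le2L\Omega r^2$. The triangle inequality and \eqref{eq:pop} give $\norm{\widehat w-\wjt}\le8\sqrt{L/\mu}\,r/\nu\le R_2/4$. Thus $\widehat w$ is a critical point. Inside $B(R_2)$, the distance to $\widehat w$ decays exponentially along \eqref{eq:ode}. A solution that starts in $B(R_2/4)$ therefore stays in $B(3R_2/4)$ and converges linearly.
\end{proof}

\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

In this appendix $q=q_d$, and $x=(x_0,\dots,x_K)$ and $y=(y_0,\dots,y_K)$ are arbitrary sequences in $\calX$. Put
\[
X=\max_kq^{-k}\norm{x_k},\qquad Y=\max_kq^{k-2K}\norm{y_k},\qquad\norm{(x,y)}_*=X+\frac Y{\sqrt{L\mu}},\qquad\Lambda=\frac{16}{s^2}\sqrt{\frac L\mu}.
\]
We first show that the linearized optimality system is well conditioned in this norm, uniformly in $K$.

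\begin{lemma}\label{lem:lq}
For any $z$, $e_0,\dots,e_{K-1}$ and $c_0,\dots,c_K$ in $\calX$, the system
\begin{equation}\label{eq:lq}
\begin{gathered}
x_{k+1}=Ax_k+e_k,\qquad y_k=Ay_{k+1}+c_k\qquad(0\le k<K),\\
y_K=Hx_K+c_K,\qquad x_0\in z+\ran\iota,\qquad\iota^*y_0=0
\end{gathered}
\end{equation}
has a unique solution. It satisfies $\norm{(x,y)}_*\le\Lambda\big(S+S'/\sqrt{L\mu}\big)$, where
\[
S=\norm z+\sum_{k<K}q^{-k-1}\norm{e_k},\qquad S'=\sum_{k\le K}q^{k-2K}\norm{c_k}.
\]
\end{lemma}

\begin{proof}
Writing $x_0=z+\iota v$ reduces \eqref{eq:lq} to a linear system for $v$ with the positive definite matrix $\iota^*HA^{2K}\iota$. This gives existence and uniqueness.

Put $\xi=q^{-K}\norm{H^{1/2}x_K}$ and $\Delta=\sqrt L\,S+S'/\sqrt\mu$. Apply Lemma~\ref{lem:split}(d) to $(x_k)$, and Lemma~\ref{lem:split}(e) with $j=d$ to $(q^{-K}y_{K-k})$. We obtain
\[
X\le\frac2s\Big(\frac\xi{\sqrt\mu}+S\Big),\qquad Y\le\frac2s\big(\sqrt L\,\xi+S'\big).
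\]
Thus both $\sqrt\mu X$ and $Y/\sqrt L$ are at most $\frac2s(\xi+\Delta)$. Next, $\inner{y_0}{x_0}=\inner{y_0}z$, and
\[
\inner{y_{k+1}}{x_{k+1}}-\inner{y_k}{x_k}=\inner{y_{k+1}}{e_k}-\inner{c_k}{x_k}.
\]
Summing over $k$ gives
\[
\inner{Hx_K}{x_K}=\inner{y_0}z+\sum_{k<K}\inner{y_{k+1}}{e_k}-\sum_{k\le K}\inner{c_k}{x_k}.
\]
Multiplying by $q^{-2K}$, we get $\xi^2\le YS+XS'\le\frac2s(\xi+\Delta)\Delta$. This implies $\xi\le3\Delta/s$. Hence $X$ and $Y/\sqrt{L\mu}$ are both at most $8\Delta/(s^2\sqrt\mu)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We call $S+S'/\sqrt{L\mu}$ the size of the data of \eqref{eq:lq}. The relations \eqref{eq:traj} together with $\nabla F_K(w)=0$ are exactly the system \eqref{eq:lq} with the data
\begin{equation}\label{eq:forcing}
z=\iota\wjt-w^*,\qquad e_k=-\alpha g(x_k),\qquad c_k=-\alpha Dg(x_k)y_{k+1}\quad(k<K),\qquad c_K=g(x_K).
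\end{equation}

Take two pairs $(x,y)$ and $(x',y')$ of norm at most $\varrho=6\Lambda r$, and let $\theta$ be their distance in $\norm\cdot_*$. For $k<K$, their data differ by at most
\[
\norm{e_k-e_k'}\le\alpha\bk\varrho\theta q^{2k},\qquad\norm{c_k-c_k'}\le\alpha\bk\varrho\theta\sqrt{L\mu}\,q^{2K-1},\qquad\norm{c_K-c_K'}\le\bk\varrho\theta q^{2K}.
\]
Since $\sum_k\alpha q^{k-1}\le2/\mu$, the difference of the data has size at most $5\bk\varrho\theta/\mu=30\Lambda h\theta$. Let $\Phi(x,y)$ be the solution of \eqref{eq:lq} with the data \eqref{eq:forcing}. By Lemma~\ref{lem:lq} and \eqref{eq:cond}, $\Phi$ has Lipschitz constant at most $30\Lambda^2h\le1/4$ on the ball of radius $\varrho$. Also $\norm{\Phi(0)}_*\le\Lambda r$. Thus $\Phi$ has a fixed point $(\widehat x,\widehat y)$ of norm at most $2\Lambda r$. The corresponding $w$ is a critical point of $F_K$ with $\norm{w-\wjt}\le2\Lambda r+r\le R_*$. By Theorem~\ref{thm:landscape}(i), it is $\widehat w_K$.

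Now consider Algorithm~\ref{alg:ms} in the variables $x_k^i=u_{i,k}-w_i^*$, and let $G=\diag(G_i)$. We have $\norm{a_i-w_i^*}\le q^Kr$. So the initial pair has norm at most $r$, and $\norm{G-H}\le\bk rq^K$. One iteration produces a pair $(x^+,y^+)$ that solves \eqref{eq:lq} with the data \eqref{eq:forcing} of $(x,y)$, increased in $e_k$, $c_k$ and $c_K$ respectively by
\[
-\alpha(G-H)(x_k^+-x_k),\qquad-\alpha(G-H)(y^+_{k+1}-y_{k+1}),\qquad(G-H)(x_K^+-x_K).
\]
Because $\alpha Kq^K\le1/\mu$, these additional terms have size at most
\[
(2\alpha K+1/\mu)\norm{G-H}\,\norm{(x^+-x,y^+-y)}_*\le3h\,\norm{(x^+-x,y^+-y)}_* .
\]

Let $\theta$ and $\theta^+$ be the distances of the old and new pairs from $(\widehat x,\widehat y)$. If $\theta\le3\Lambda r$, the old pair has norm at most $\varrho$. Subtract the equations of the fixed point from those of $(x^+,y^+)$ and apply Lemma~\ref{lem:lq}. Since $3\Lambda h\le1/6$,
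\[
\theta^+\le\frac\theta4+\frac{\theta+\theta^+}6,\qquad\text{that is,}\qquad\theta^+\le\frac\theta2 .
\]
Initially $\theta\le2\Lambda r+r\le3\Lambda r$. By induction, the distance after $n$ iterations is at most $3\Lambda r\,2^{-n}$. This distance bounds $\norm{x_0-\widehat x_0}=\norm{w^{(n)}-\widehat w_K}$.
\end{proof}

\section{Proof of Propositions~\ref{prop:sharp} and~\ref{prop:hard}}\label{app:examples}

In both constructions the two tasks are equally likely, $w=(u,z)\in\RR\times\RR^{d-1}$, and $b>0$ is small. Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, such that $\psi(u)=u$ on $[-1,1]$ and $\psi$ is constant on $[2,\infty)$. In both cases the tasks differ from $u^2+\frac32\norm z^2$ by functions whose first three derivatives are $O(b)$, uniformly in $w$ and $d$. So for small $b$ their Hessians have spectrum in $[1,4]$ and are $O(b)$-Lipschitz. Also $\norm{\nabla f_i(\wjt)}=\frac12\norm{\nabla f_1(\wjt)-\nabla f_2(\wjt)}=O(b)$.

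\paragraph{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Fix a smooth function $\chi$ on $\RR$ with $\chi(z)=z$ for $|z|\le1/2$, $\chi(z)=-8$ for $|z|\ge1$, and $\chi(z)\le|z|$ everywhere. Let
\[
f_1=(u-4b)^2+\tfrac32z^2,\qquad f_2=u^2+\tfrac32z^2+b\,\psi(u)\chi(z).
\]
The minimizer of $f_2$ is the origin. We have $H_1=\diag(2,3)$ and $H_2=\left(\begin{smallmatrix}2&b\\b&3\end{smallmatrix}\right)$, so $\lambda_1<\lambda_2=2<\lambda_3=3$. The two slow directions make the angle $\vartheta=\frac12\arctan2b$, and $s=\sin(\vartheta/2)$. Thus $s\sim b/2$ takes all small positive values, and $h=O(b^2)=O(s^2)$.

If the initial point has $u\ne4b$, then task 1 converges with factor $1-2\alpha$. Otherwise the initial point lies in
\[
\mathcal C=\{(u,z):u>0,\ u\ge4b\min(|z|,1)\}.
\]
A step on task 2 is
\[
u^+=(1-2\alpha)u-\alpha b\,\psi'(u)\chi(z),\qquad z^+=(1-3\alpha)z-\alpha b\,\psi(u)\chi'(z).
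\]
We claim that it maps $\mathcal C$ into itself, with $u^+\ge(1-\frac94\alpha)u$.

Suppose first that $|z|\ge1$. Then $u\ge4b$ and $u^+=(1-2\alpha)u+8\alpha b\psi'(u)$. This is at least $4b$ if $u\le1$, and at least $3/4\ge4b$ if $u>1$. Suppose next that $|z|<1$. Then $b|z|\le u/4$, so $u^+\ge(1-\frac94\alpha)u$. For small $b$ we also have
\[
4b|z^+|\le\big(1-3\alpha+4\alpha b^2\max|\chi'|\big)u\le u^+ .
\]
This proves the claim. It follows that $\rho(w)\ge1-\frac94\alpha>q_3$. By Theorem~\ref{thm:variational}(i), $\rho(w)\ge q_2=1-2\alpha$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and is positive exactly on $[0,1/2)$. Let $e$ be a uniformly random unit vector in $\RR^{d-1}$, and let
\[
f_2=u^2+\tfrac32\norm z^2+b\,\psi(u)\chi(\norm{z-e}).
\]
Let $(a,z_0)=U_2^{-1}(0,e/2)$. By symmetry, $z_0$ is a multiple of $e$, and $a$ depends on neither $e$ nor $d$. The defining equations give $|a|\le b$, and $\norm{z_0}\le1$ for small $b$.

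We claim that $a\ne0$. If $a=0$, then $z_0=e/(2-6\alpha)$, which is at distance less than $1/2$ from $e$. The first coordinate of $U_2(0,z_0)$ would then be $-\alpha b\chi(\norm{z_0-e})\ne0$, a contradiction.

Put $f_1=(u-a)^2+\frac32\norm z^2$, and take $b$ small enough for the given $\kappa$ and $\sigma$. From $(a,z_0)$, the $K$-th iterate on task 1 is $(a,(1-3\alpha)^Kz_0)$, and on task 2 it is $(0,(1-3\alpha)^{K-1}e/2)$. Hence $\calE_K(a,z_0)\le2(1-3\alpha)^{2K}$.

The perturbation in $f_2$ is supported in the set
\[
\mathcal C_e=\big\{(u,z):z\ne0,\ \inner ze\ge\tfrac{\sqrt3}2\norm z\big\}.
\]
An unperturbed step multiplies $z$ by $1-3\alpha$. So an orbit that starts outside $\mathcal C_e$, or with $\norm z<1/2$, never meets the perturbation. For such $w$,
\[
\calE_K(w)=\Big(\big(u-\tfrac a2\big)^2+\frac{a^2}4\Big)(1-2\alpha)^{2K}+\frac32\norm z^2(1-3\alpha)^{2K}.
\]
Since $\wjt=(a/2,0)$, this proves (i). It also shows that $\calE_K(w)\ge\calE_K(\wjt)$ outside $\mathcal C_e$.

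For (ii), run the algorithm with the perturbation removed from $f_2$. Its $N$ queries and its output are then independent of $e$. A cap $\{e:\inner ve\ge t\}$ of the unit sphere in $\RR^n$, where $\norm v=1$ and $0\le t<1$, has measure at most $\exp(-nt^2/2)$ \citep[Lemma~2.2]{ball1997}. So each of these $N+1$ points lies in $\mathcal C_e$ with probability at most $\exp(-3(d-1)/8)$. If none does, the run on the true tasks is identical, and its output lies outside $\mathcal C_e$.
\end{proof}

\end{document}
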